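\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{Optimal Teaching of Arbitrary Learners\\ with Random Counter-examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies how quickly an arbitrary consistent learner learns from random counter-examples (LRC). The learner may propose any hypothesis that agrees with the feedback so far, the teacher answers with a random example on which the hypothesis is wrong, and learning ends when the error falls below $\epsilon$. The previous bound for a concept class $H$ was $\OO(\frac1\epsilon\log\frac{|H|}{\delta})$ counter-examples, where $\delta$ is the failure probability. A teacher who knows the class and chooses optimally needs exactly $\tau(\epsilon)$ counter-examples against the worst learner and distribution, where $\tau(\epsilon)$ is the worst-case size of a smallest $\epsilon$-net.

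We prove that for every concept class, binary or not, the random teacher needs only $\OO(\tau(\frac12)+\tau(\frac14)+\dots+\tau(\epsilon)+\log\frac1\delta)$ counter-examples. Thus every rate growing at least polynomially in $1/\epsilon$ that some teacher can guarantee is also guaranteed, up to a constant factor, by a teacher who knows nothing about the class. The bound holds even if the learner fits its counter-examples only approximately. It also shows that on every class the worst consistent LRC learner is, up to a constant factor, no slower than the worst consistent Probably Approximately Correct (PAC) learner. For a single fixed distribution we show that it can be almost quadratically slower, and never more than quadratically.
\end{abstract}

\section{Introduction}

Many machine learning models are improved while they are in use. A user reports a mistake, the mistake is added to the training data, and the model is fitted again. Usually neither side of this loop is acting strategically. The user reports whichever mistake happens to come up, and the training procedure returns whichever fitting model it happens to find. It is natural to ask how much is lost in this way, compared with having an expert select the most instructive mistakes.

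The learning from random counter-examples (LRC) model of \citet{angluin2017} describes such a loop. In each round a \emph{learner} proposes a hypothesis from a \emph{concept class} $H$, and a \emph{teacher} returns a random example on which the hypothesis differs from the \emph{target concept}. Most work on this model designs a good learner. \citet{bhatia2018} asked instead what random counter-examples guarantee for \emph{every} learner that stays consistent with them. He proved that any such learner reaches error $\epsilon$ within $\OO(\frac1\epsilon\log\frac{|H|}{\delta})$ rounds, with probability $1-\delta$. This is the same as the textbook bound for non-interactive PAC learning. He found it surprising that targeted feedback gave no gain, and suggested that the cause is the learner's freedom to propose hypotheses whose random counter-examples are uninformative.

Our main contribution is to show that this freedom costs very little. There is one obstacle that no teacher can avoid. To rule out all hypotheses of error at least $\epsilon$, the counter-examples must include a mistake of each of them, that is, they must form an \emph{$\epsilon$-net}. Let $\tau(\epsilon)$ be the size of a smallest net for the worst distribution. Small nets can be highly structured, and a random sample of the same size is often not a net. We prove that their mere existence forces every consistent learner to finish quickly under random counter-examples. Our results are the following.

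\begin{itemize}
\item {\bf Upper bound for every learner and every class:} With probability $1-\delta$, any consistent learner receives
\[
\OO\Big(\sum_{1\le i\le\log_2(1/\epsilon)}\tau(2^{-i})+\log\frac1\delta\Big)
\]
counter-examples. The hidden constant is absolute (Theorem~\ref{thm:main}).

\item {\bf Optimality of the random teacher:} The best teacher needs exactly $\tau(\epsilon)$ counter-examples in the worst case. The random teacher achieves every rate of at least polynomial growth that the best teacher achieves (Theorem~\ref{thm:optimal}). For example, its learning time is $\Theta(\frac1\epsilon)$ for halfspaces in $\mathbb R^3$ and $\Theta(\frac1\epsilon\log\log\frac1\epsilon)$ for rectangles. Thresholds show that the sum over scales cannot be dropped in general.

\item {\bf Generalization to inconsistent learners:} The same bound holds for any learner whose training error on its past counter-examples is at most $c\epsilon$, for an absolute constant $c>0$. With $c=1$ learning may never end (Theorem~\ref{thm:approx}).

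\item {\bf Comparison with PAC learning:} For each class, the worst-case LRC learning time is at most a constant times the true sample complexity of consistent PAC learning of that class (Theorem~\ref{thm:pac}). The earlier comparison was between two upper bounds. For a fixed distribution the statement is false, and the largest possible slowdown is quadratic up to logarithmic factors (Theorem~\ref{thm:fixed}).
\end{itemize}

\section{Related Work}

Equivalence queries were introduced by \citet{angluin1988}. With random counter-examples from a known distribution, a well designed learner identifies the target in $\OO(\log|H|)$ expected rounds \citep{angluin2017,bhatia2018}. \citet{chase2023} replaced $\log|H|$ by the Littlestone dimension, and \citet{braverman2026} extended this to all symmetric teachers. Boosting gives improper learners that reach very small error with few random counter-examples \citep{bshouty2002,gluch2021}. All of these results depend on the learner's choice of queries. Arbitrary consistent learners were analyzed by \citet{bhatia2018}, and by \citet{dasgupta2017} for a different kind of feedback.

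Teachers who choose helpful examples for all consistent learners are the subject of the teaching model of \citet{goldman1995}. \citet{kumar2021} study best-case counter-examples to equivalence queries. The approximate version of a teaching set is the $\epsilon$-net of \citet{haussler1987}. The size of nets has been determined for many geometric classes, and we use several of these results in Section~\ref{sec:classes}.

The work closest to ours is the net-finding algorithm of \citet{mustafa2019}. It takes an initial random sample, and then repeatedly adds a batch of random points from any large set that has not been hit. Its output size is bounded in terms of the VC dimension and the \emph{shallow-cell complexity}, which counts the small sets in the system. This gives optimal nets for the standard geometric systems. \citet{aarts2023} extended the analysis to weighted points, and \citet{bhore2026} adapted it to online hitting sets. The initial sample and the batches depend on the parameters of the class, and an LRC teacher supplies neither. More importantly, shallow-cell complexity is only one possible reason for small nets. Already for unions of two intervals it gives a bound of order $\frac1\epsilon\log\frac1\epsilon$, although nets of size $\OO(\frac1\epsilon)$ exist. Another reason, found recently by \citet{palvolgyi2026}, is hereditary colorability. Our theorem compares the random process directly with the optimal nets, whatever the reason for their existence.

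Our proof uses four known ideas. The coupling in Section~\ref{sec:cert} is the soft local time construction of \citet{popov2015}, and its levels play the role of the column weights of \citet{bhatia2018}. We read these levels as a solution of a dual linear program, as in the primal-dual method of \citet{baryehuda1981}. The shrinking regions in Section~\ref{sec:build} resemble those used in active learning \citep{cohn1994,zhang2014}. Finally, Lemma~\ref{lem:union} is the observation behind the lower bounds for nets of \citet{kupavskii2016}; see also \citet{csikos2018}. Here it is used to prove an upper bound.

\section{Learning Models}

The concept class $H$ is a finite matrix with arbitrary entries. Its rows are the hypotheses and its set of columns is $X$. The target is a row $h^*$, and $\PP$ is a probability distribution on $X$. We allow columns of probability zero. They are never used as examples, so this is the same as deleting them from the matrix. The \emph{error set} of $h\in H$ is
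\[
D(h,h^*)=\{x\in X: h(x)\ne h^*(x)\},
\]
and $h$ is \emph{$\epsilon$-bad} if $\PP(D(h,h^*))\ge\epsilon$.

In round $t$ of the LRC model the learner proposes $h_t\in H$. We write $A_t=D(h_t,h^*)$. If $\PP(A_t)=0$, learning ends. Otherwise the teacher draws $x_t$ from $\PP$ conditioned on $A_t$, and reveals $x_t$ and $h^*(x_t)$. In the PAC-LRC model of \citet{bhatia2018}, learning ends as soon as $h_t$ is not $\epsilon$-bad. The \emph{learning time} is the number of counter-examples given.

A learner is \emph{consistent} if $x_1,\dots,x_{t-1}\notin A_t$ for all $t$. These are exactly the learners described by Algorithm~\ref{alg:arb}. A learner may be randomized, may know $\PP$ and $h^*$, and may try to make learning last as long as possible.

\begin{algorithm}[h]
\caption{Arbitrary Learning Algorithm \citep{bhatia2018}}\label{alg:arb}
\For{$t=1,2,\dots$}{
Propose any $h_t\in H$ that agrees with $h^*$ on $x_1,\dots,x_{t-1}$.\\
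If the teacher accepts, output $h_t$ and stop. Otherwise receive $x_t$ and $h^*(x_t)$.
}
\end{algorithm}

We compare this model with two others. In the first, a \emph{helpful teacher} knows $H$, $h^*$ and $\PP$, and may answer an $\epsilon$-bad hypothesis with any column of $A_t$ that has positive probability. In the second, the \emph{PAC model}, the learner receives independent labeled examples from $\PP$ and outputs any hypothesis consistent with them.

\section{Algorithmic Results}

Section~\ref{sec:prelim} defines nets and determines the learning time under the best teacher. Section~\ref{sec:cert} bounds the learning time of all learners at once by the cost of a certificate that does not depend on the learner. Section~\ref{sec:build} constructs a cheap certificate. Section~\ref{sec:main} derives the main results, and Section~\ref{sec:pac} compares them with PAC learning.

\subsection{Preliminaries}\label{sec:prelim}

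Throughout, $H$ and $h^*$ are fixed, some error set is non-empty, $0<\epsilon\le\frac12$ and $0<\delta<1$.

\begin{definition}
Let $\mu$ be a distribution on $X$ and $0<\eta\le1$. An \emph{$\eta$-net} for $\mu$ is a subset of the support of $\mu$ that meets every error set $A$ with $\mu(A)\ge\eta$. We write $\tau(\eta)$ for the maximum, over all $\mu$, of the size of a smallest $\eta$-net. Note that $\tau$ is non-increasing and $\tau\ge1$.
\end{definition}

\begin{definition}
Let $L=\lfloor\log_2(1/\epsilon)\rfloor$ and $\Lambda(\epsilon)=\sum_{i=1}^{L}\tau(2^{-i})$.
\end{definition}

\begin{definition}
$T(\epsilon)$ is the supremum of the expected PAC-LRC learning time over all distributions $\PP$ and all consistent learners.
\end{definition}

\begin{lemma}\label{lem:teacher}
For each $\PP$, the smallest learning time that a helpful teacher can guarantee against all consistent learners is the size of a smallest $\epsilon$-net for $\PP$. In particular, the best teacher needs exactly $\tau(\epsilon)$ counter-examples in the worst case, and $T(\epsilon)\ge\tau(\epsilon)$.
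\end{lemma}

\begin{proof}
Given a net $N$, the teacher can always answer with a column of $N$, and a consistent learner never receives the same column twice. Conversely, suppose the learner proposes a consistent $\epsilon$-bad hypothesis whenever there is one. Then, under any teacher, learning ends only when the counter-examples form an $\epsilon$-net.
\end{proof}

\subsection{Certificates for the Learning Time}\label{sec:cert}

The difficulty in analyzing an arbitrary learner is that it controls the distribution of each counter-example, and can steer it according to the earlier outcomes. We handle this by fixing all of the teacher's randomness in advance, in a form that is shared by all learners. Lemma~\ref{lem:clock} shows that this does not change the model. Lemma~\ref{lem:dual} is a deterministic inequality for every run, and Lemma~\ref{lem:count} turns it into a bound on the number of rounds.

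In this section and the next, $\PP$ and a parameter $R\ge0$ are fixed. The learner need not be consistent.

\begin{definition}
Round $t$ is \emph{$R$-overfit} if $\PP(A_t)\ge\epsilon$ and $|\{s<t: x_s\in A_t\}|\le R\cdot\PP(A_t)$. We write $B$ for the total number of $R$-overfit rounds.
\end{definition}

For a consistent learner in the PAC-LRC model, $B$ is the learning time, even for $R=0$.

\begin{definition}\label{def:levels}
Give each column $x$ an independent Poisson process of rate $\PP(x)$ on $(0,\infty)$. A point $u$ of this process is called an \emph{arrival} $(x,u)$ with \emph{height} $u$. Each column also has a \emph{level}, which starts at $0$.

In round $t$, the teacher raises the levels of all columns in $A_t$ by the same amount $\Delta_t$, stopping as soon as one of them reaches a new arrival. That arrival becomes \emph{used}, and its column is returned as $x_t$. We write $e_t=\Delta_t\,\PP(A_t)$.
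\end{definition}

Ties have probability zero. So the used arrivals are exactly those at or below the level of their column, and there is one for each counter-example given so far.

\begin{lemma}\label{lem:clock}
Condition on the learner's random choices and on $(x_s,e_s)$ for $s<t$, and suppose $\PP(A_t)>0$. Then $x_t$ has distribution $\PP$ conditioned on $A_t$, and $e_t$ is an independent exponential variable with mean $1$.
\end{lemma}

\begin{proof}
We show by induction that, under this conditioning, the unused arrivals form independent Poisson processes with the original rates, when heights are measured from the current levels. This is true for $t=1$. If it is true in round $t$, then $\Delta_t$ is the first point of the superposition of the processes of the columns in $A_t$. It is therefore exponential with rate $\PP(A_t)$, and independently it belongs to column $x\in A_t$ with probability $\PP(x)/\PP(A_t)$. By the strong Markov property these processes start afresh at $\Delta_t$. The other columns have not been examined in this round, so the claim holds in round $t+1$.
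\end{proof}

Thus the teacher of Definition~\ref{def:levels} is the random teacher.

\begin{definition}\label{def:cert}
A \emph{certificate} assigns weights $z(x,u)\ge0$ to finitely many arrivals so that
\begin{enumerate}
\item[(a)] for every error set $A$ with $\PP(A)\ge\epsilon$, the arrivals in the columns of $A$ have total weight at least $2\PP(A)$;
\item[(b)] $R\cdot z(x,u)\le1$ for every arrival.
\end{enumerate}
Its \emph{cost} is $\sum_{(x,u)} z(x,u)\,u$.
\end{definition}

\begin{lemma}\label{lem:dual}
For every learner and every certificate, the sum of $e_t$ over all $R$-overfit rounds is at most the cost of the certificate.
\end{lemma}

\begin{proof}
Let $U_t$ be the set of arrivals in the columns of $A_t$ that are unused at the start of round $t$. If the round is $R$-overfit, these columns contain at most $R\cdot\PP(A_t)$ used arrivals. By (b), the used arrivals have total weight at most $\PP(A_t)$. By (a), $U_t$ then has weight at least $\PP(A_t)$. Hence
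\[
\sum_{t\text{ overfit}}e_t=\sum_{t\text{ overfit}}\Delta_t\,\PP(A_t)
\le\sum_t\Delta_t\sum_{(x,u)\in U_t}z(x,u)
=\sum_{(x,u)}z(x,u)\sum_{t:\,(x,u)\in U_t}\Delta_t .
\]
Each round with $(x,u)\in U_t$ raises the level of column $x$ by $\Delta_t$ and leaves it at most $u$. So the last inner sum is at most $u$.
\end{proof}

This inequality holds for each outcome separately. We may therefore choose the certificate after looking at all of the arrivals, including those that decide the learner's future queries.

\begin{lemma}\label{lem:count}
Suppose a certificate is chosen as a function of the arrivals, and let $S$ be its cost. Then for every learner, $\EE[B]\le\EE[S]$, and for every integer $n\ge1$,
\[
\Pr[B\ge n]\le e^{-n/6}+\Pr[S>n/2].
\]
\end{lemma}

\begin{proof}
Whether round $t$ is $R$-overfit is determined by the variables conditioned on in Lemma~\ref{lem:clock}. Therefore $\EE[B]=\EE[\sum_{t\text{ overfit}}e_t]$, which is at most $\EE[S]$ by Lemma~\ref{lem:dual}.

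For the same reason, the values of $e_t$ in successive overfit rounds form a sequence $\xi_1,\xi_2,\dots$ of independent exponential variables with mean $1$, if we continue the sequence with fresh variables after the last such round. If $B\ge n$, then $\xi_1+\dots+\xi_n\le S$. So either $S>n/2$ or $\xi_1+\dots+\xi_n\le n/2$. Since $\EE[e^{-\xi_1}]=\frac12$, Markov's inequality bounds the probability of the second event by $e^{n/2}2^{-n}\le e^{-n/6}$.
\end{proof}

\subsection{Constructing a Certificate}\label{sec:build}

A cheap certificate must use low arrivals, and the columns of the lowest arrivals are an independent sample from $\PP$. A sample of size $\OO(\tau(\epsilon))$ may miss many large error sets completely, so it is not enough. We show that if small nets exist, then the mass that such a sample fails to account for lies essentially in one small region, common to all error sets (Lemmas~\ref{lem:union}--\ref{lem:shrink}). We then sample again inside that region. This requires higher arrivals, but they can be given proportionally smaller weights. Lemma~\ref{lem:valid} shows that the result is a certificate, and Lemma~\ref{lem:cost} bounds its cost.

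\begin{definition}
For an integer $k\ge1$, let $\mathcal U_k$ be the family of unions of at most $k$ error sets. A sample with empirical distribution $\hat\mu$ is \emph{$k$-accurate} for $\mu$ if $|\hat\mu(U)-\mu(U)|\le\frac1{32}$ for all $U\in\mathcal U_k$.
\end{definition}

Recall that a family \emph{shatters} $Y\subseteq X$ if every subset of $Y$ is the intersection of $Y$ with a member of the family. Its \emph{VC dimension} is the largest size of a shattered set.

\begin{lemma}\label{lem:union}
The VC dimension of $\mathcal U_k$ is at most $2\tau(\frac1{2k})$.
\end{lemma}

\begin{proof}
Let $Y\ne\emptyset$ be shattered, and let $N\subseteq Y$ be a smallest $\frac1{2k}$-net for the uniform distribution on $Y$. Some union of at most $k$ error sets meets $Y$ exactly in $Y\setminus N$. Each of these error sets misses $N$, so it contains fewer than $|Y|/(2k)$ columns of $Y$. Thus $|Y\setminus N|\le|Y|/2$, and $|Y|\le2|N|$.
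\end{proof}

We set $K=2^{22}$ and $\kappa=2^{-16}$. No attempt is made to optimize constants.

\begin{lemma}\label{lem:accurate}
If $m\ge K\tau(\frac1{2k})$, then $m$ independent draws from any distribution $\mu$ fail to be $k$-accurate with probability at most $e^{-\kappa m}$.
\end{lemma}

\begin{proof}
We use the inequality of \citet{vapnik1971} together with Sauer's lemma \citep[Theorems 12.5 and 13.3]{devroye1996}. For a family of VC dimension at most $d$, where $d\ge1$ and $m>2d$, they state that
\[
\Pr\Big[\sup_U|\hat\mu(U)-\mu(U)|>\gamma\Big]\le 8\,(em/d)^d\,e^{-m\gamma^2/32}.
\]
By Lemma~\ref{lem:union} we may take $d=2\tau(\frac1{2k})$. For $\gamma=\frac1{32}$ the last factor is $e^{-2\kappa m}$. Since $y=m/d\ge2^{21}$, we have $\ln8+1+\ln y\le\kappa y$, and so $8(em/d)^d\le e^{\kappa m}$.
\end{proof}

\begin{lemma}\label{lem:shrink}
Suppose a sample is $k$-accurate for $\mu$. Then there is a union $Z$ of fewer than $k$ error sets such that $\mu(Z)\le\frac1{16}$ and
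\begin{equation}\label{eq:shrink}
\mu(A\setminus Z)\le2\hat\mu(A)+\frac1{16k}\qquad\text{for every error set }A.
\end{equation}
\end{lemma}

\begin{proof}
Start with $Z=\emptyset$. While some $A$ violates (\ref{eq:shrink}), replace $Z$ by $Z\cup A$. Consider $Z$ after $i$ steps, where $1\le i\le k$. Adding up the $i$ violated inequalities and then using accuracy gives
\[
\mu(Z)>2\hat\mu(Z)+\frac{i}{16k}\ge2\mu(Z)-\frac1{16}+\frac{i}{16k}.
\]
Hence $\mu(Z)<\frac1{16}(1-\frac ik)$. This is impossible for $i=k$. So the procedure stops after fewer than $k$ steps, with $\mu(Z)\le\frac1{16}$.
\end{proof}

For $j=1,\dots,L$ define
\[
k_j=2^{L-j},\qquad m_j=K\tau\Big(\frac1{2k_j}\Big)+\big\lceil6R\cdot16^{1-j}\big\rceil .
\]
The numbers $\frac1{2k_j}$ are $2^{-L},\dots,2^{-1}$, and $L\le\Lambda(\epsilon)$. Therefore
\begin{equation}\label{eq:summ}
\sum_{j=1}^Lm_j\le(K+1)\Lambda(\epsilon)+7R .
\end{equation}

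Algorithm~\ref{alg:cert} scans the arrivals once, in order of increasing height. It is used only in the analysis and is not run by the learner or the teacher. By Lemma~\ref{lem:accurate} it terminates with probability one.

\begin{algorithm}[h]
\caption{Certificate Construction}\label{alg:cert}
Let $Z_1=X$, and start the scan at height $0$.\\
\For{$j=1,\dots,L$}{
Let $\rho_j=\PP(Z_j)$, and stop if $\rho_j=0$. Let $\mu_j$ be $\PP$ conditioned on $Z_j$.\\
\Repeat{the columns of this block form a $k_j$-accurate sample for $\mu_j$}{
Continue the scan to collect a block of the next $m_j$ arrivals in the columns of $Z_j$.
}
Give weight $6\rho_j/m_j$ to each arrival of the last block.\\
Let $Z$ be given by Lemma~\ref{lem:shrink} for this block, and set $Z_{j+1}=Z_j\cap Z$.
}
\end{algorithm}

We call the $j$-th iteration \emph{phase $j$}. By Lemma~\ref{lem:shrink}, $\rho_{j+1}\le\rho_j/16$, and so $\rho_j\le16^{1-j}$.

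\begin{lemma}\label{lem:valid}
The weights assigned by Algorithm~\ref{alg:cert} form a certificate.
\end{lemma}

\begin{proof}
Condition (b) holds because $m_j\ge6R\rho_j$. For (a), let $A$ be an error set with $\PP(A)\ge\epsilon$, and let $\hat\mu_j$ be the empirical distribution of the last block of phase $j$. Multiplying (\ref{eq:shrink}) by $\rho_j$ gives
\[
\PP\big(A\cap(Z_j\setminus Z_{j+1})\big)\le2\rho_j\hat\mu_j(A)+\frac{\rho_j}{16k_j}\le2\rho_j\hat\mu_j(A)+8^{-j}2^{-L}.
\]
The final region has probability zero. Indeed, either the algorithm stopped for that reason, or it completed phase $L$, where $k_L=1$ forces $Z=\emptyset$. Summing over the phases and using $2^{-L}<2\epsilon$, we get
\[
\PP(A)\le2\sum_j\rho_j\hat\mu_j(A)+\frac{2\epsilon}7\le2\sum_j\rho_j\hat\mu_j(A)+\frac27\PP(A).
\]
The weight in the columns of $A$ is therefore $6\sum_j\rho_j\hat\mu_j(A)\ge\frac{15}7\PP(A)\ge2\PP(A)$.
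\end{proof}

\begin{lemma}\label{lem:cost}
Let $\lambda=1-e^{-\kappa/2}$. The cost $S$ of this certificate satisfies
\[
\EE\big[e^{\lambda S/7}\big]\le\exp\Big(\kappa\sum_{j=1}^Lm_j\Big).
\]
\end{lemma}

\begin{proof}
Write the length of the interval of heights scanned in phase $j$ as $\sigma_j/\rho_j$, and let $\sigma_j=0$ for phases that are not carried out. Phase $j$ assigns total weight $6\rho_j$, at heights at most $\sum_{i\le j}\sigma_i/\rho_i$. Since $\rho_j/\rho_i\le16^{i-j}$,
\begin{equation}\label{eq:cost}
S\le6\sum_j\sum_{i\le j}16^{i-j}\sigma_i\le7\sum_i\sigma_i .
\end{equation}

Condition on all arrivals up to the height at which phase $j$ begins. This height is a stopping time of the scan, and the conditioning determines $Z_j$. The later arrivals in $Z_j$ therefore have independent columns with distribution $\mu_j$. The gaps between their heights, multiplied by $\rho_j$, are independent exponential variables with mean $1$, and are independent of the columns. Each such variable $\xi$ has $\EE[e^{\lambda\xi}]=1/(1-\lambda)=e^{\kappa/2}$.

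The number of blocks in the phase depends only on the columns. By Lemma~\ref{lem:accurate}, it equals $a$ with probability at most $e^{-\kappa m_j(a-1)}$. In that case $\sigma_j$ is a sum of $am_j$ rescaled gaps. Hence the conditional expectation of $e^{\lambda\sigma_j}$ is at most
\[
\sum_{a\ge1}e^{-\kappa m_j(a-1)}e^{\kappa m_ja/2}=\frac{e^{\kappa m_j/2}}{1-e^{-\kappa m_j/2}}\le e^{\kappa m_j},
\]
where the last step uses $e^{-\kappa m_j/2}\le\frac12$. Applying this bound for $j=L,\dots,1$ and using (\ref{eq:cost}) proves the lemma.
\end{proof}

\subsection{Learning Time of an Arbitrary Learning Algorithm}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every concept class, target, distribution and learner, and every $R\ge0$, with probability at least $1-\delta$ the number of $R$-overfit rounds is at most
\[
C\Big(\Lambda(\epsilon)+R+\ln\frac1\delta\Big).
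\]
In particular, the Arbitrary learning algorithm receives at most $C(\Lambda(\epsilon)+\ln\frac1\delta)$ counter-examples in the PAC-LRC model with probability at least $1-\delta$, and
\[
\tau(\epsilon)\;\le\;T(\epsilon)\;\le\;C\sum_{i=1}^{\lfloor\log_2(1/\epsilon)\rfloor}\tau(2^{-i}).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:count} to the certificate of Lemma~\ref{lem:valid}. By Lemma~\ref{lem:cost}, Markov's inequality and (\ref{eq:summ}),
\[
\Pr[B\ge n]\le e^{-n/6}+\exp\Big(\kappa(K+1)\Lambda(\epsilon)+7\kappa R-\frac{\lambda n}{14}\Big).
\]
Here $K$, $\kappa$ and $\lambda$ are absolute constants and $\Lambda(\epsilon)\ge1$. So both terms are at most $\delta/2$ once $n$ exceeds a large enough constant times $\Lambda(\epsilon)+R+\ln\frac1\delta$. For a consistent learner take $R=0$. Integrating the tail bound, and enlarging $C$, gives $T(\epsilon)\le C\Lambda(\epsilon)$. The lower bound is Lemma~\ref{lem:teacher}.
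\end{proof}

A union bound gives $\tau(\eta)\le\lceil\frac1\eta\ln|H|\rceil$. So even in terms of $|H|$ alone, Theorem~\ref{thm:main} improves the earlier bound to $\OO(\frac1\epsilon\log|H|+\log\frac1\delta)$.

For a concept class on an infinite domain, we define $\tau$ and $T$ as suprema over all targets and all restrictions to finitely many examples. Since $C$ is absolute, the last inequalities of Theorem~\ref{thm:main} continue to hold.

\begin{theorem}\label{thm:optimal}
The following hold for every concept class.
\begin{enumerate}
\item[(a)] Let $a>0$, and let $\varphi$ be a function such that $\eta^a\varphi(\eta)$ is non-increasing in $\eta$. If $\tau(\eta)\le\varphi(\eta)$ for all $\eta\in[\epsilon,\frac12]$, then $T(\epsilon)\le C\varphi(\epsilon)/(1-2^{-a})$. Thus $T=\OO(\varphi)$ if and only if $\tau=\OO(\varphi)$.
\item[(b)] Either $\tau$ is bounded and $T(\epsilon)=\OO(\log\frac1\epsilon)$, or $T(\epsilon)\le3C\tau(\epsilon)$ for arbitrarily small values of $\epsilon$.
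\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $i\le L$ we have $\tau(2^{-i})\le(\epsilon2^i)^a\varphi(\epsilon)\le2^{-a(L-i)}\varphi(\epsilon)$. Sum over $i$ and apply Theorem~\ref{thm:main}.

(b) The bounded case is immediate, and so is the case in which $\tau$ takes an infinite value. Suppose that $\tau$ is finite and unbounded. If $N$ is a smallest net, then for each $x\in N$ some error set meets $N$ exactly in $\{x\}$. For the uniform distribution on $2^i$ columns of $N$, every $2^{-i}$-net therefore contains all of these columns. As $N$ can be arbitrarily large, $\tau(2^{-i})\ge2^i$ for all $i$.

It follows that the sequence $(2/3)^i\tau(2^{-i})$ is unbounded, so it reaches a new maximum at infinitely many indices $\ell$. At such an index, $\tau(2^{-i})\le(2/3)^{\ell-i}\tau(2^{-\ell})$ for all $i\le\ell$. Hence $\Lambda(2^{-\ell})\le3\tau(2^{-\ell})$.
\end{proof}

The logarithm in (b) is needed, and so is the sum in Theorem~\ref{thm:main}. Let the error sets be $\{1,\dots,j\}$ for $0\le j\le n$. The smallest column in the support is always a net, so $\tau=1$. Let $\PP$ be uniform and $\epsilon=1/n$, and let the learner always choose the largest consistent $j$. Each round replaces $j$ by a uniform element of $\{0,\dots,j-1\}$. The expected learning time is then $1+\frac12+\dots+\frac1n=\Theta(\Lambda(\epsilon))$.

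We next use the parameter $R$ to remove the assumption of consistency.

\begin{theorem}\label{thm:approx}
In the PAC-LRC model, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If each $h_t$ is wrong on at most $r$ of the earlier counter-examples, counted with repetition, then the learning time is at most $C(\Lambda(\epsilon)+\frac r\epsilon+\ln\frac1\delta)$.
\item[(b)] If each $h_t$ is wrong on at most a fraction $\epsilon/(2C)$ of the earlier counter-examples, then the learning time is at most $2C(\Lambda(\epsilon)+\ln\frac1\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), every round with a counter-example is $(r/\epsilon)$-overfit, so Theorem~\ref{thm:main} applies.

For (b), let $n$ be the smallest integer greater than $2C(\Lambda(\epsilon)+\ln\frac1\delta)$, and let $R=n/(2C)$. For $t\le n$, the hypothesis $h_t$ is wrong on at most $R\epsilon$ earlier counter-examples. So if $n$ counter-examples are given, there are at least $n$ rounds that are $R$-overfit. By Theorem~\ref{thm:main}, with probability at least $1-\delta$ the number of such rounds is at most $C(\Lambda(\epsilon)+\ln\frac1\delta)+n/2<n$.
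\end{proof}

Both the term $r/\epsilon$ and the allowed fraction are optimal up to constants. Let $\PP$ be uniform on $q=1/\epsilon$ columns, and let the learner cycle through $q$ hypotheses whose error sets are the single columns. Then $h_t$ is wrong on $\lfloor\epsilon(t-1)\rfloor$ earlier counter-examples. This is at most $r$ for $(r+1)/\epsilon$ rounds, and it is at most a fraction $\epsilon$ forever.

Part (a) also covers a learner that requests $b$ counter-examples for each hypothesis before moving to a consistent one. Such a learner uses $\OO(\Lambda(\epsilon)/b+1/\epsilon)$ hypotheses in expectation. With $b=\lceil\epsilon\Lambda(\epsilon)\rceil$, a net of expected size $\OO(\Lambda(\epsilon)+1/\epsilon)$ is therefore found after an expected $\OO(1/\epsilon)$ requests for an unhit set. This extends both guarantees of \citet{mustafa2019} to all finite set systems.

\subsection{Comparison with PAC Learning}\label{sec:pac}

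All hypotheses consistent with a sample have error below $\epsilon$ exactly when the sample is an $\epsilon$-net. This leads to the following measure of the sample complexity of arbitrary consistent PAC learners.

\begin{definition}
$M(\PP,\epsilon)$ is the smallest $m$ such that $m$ independent draws from $\PP$ form an $\epsilon$-net with probability at least $\frac12$. Let $M(\epsilon)=\sup_{\PP}M(\PP,\epsilon)$.
\end{definition}

\begin{theorem}\label{thm:pac}
For every concept class and target, $T(\epsilon)\le5C\,M(\epsilon)$. Moreover, with probability at least $1-\delta$, every consistent learner has learning time at most $C(5M(\epsilon)+\ln\frac1\delta)$, the probability being taken for each learner separately.
\end{theorem}

\begin{proof}
If every error set is $\emptyset$ or $X$, then the learning time is at most $1=M(\epsilon)$. Otherwise, take any other error set $A$. Put probability $\epsilon$ on a column in $A$ and $1-\epsilon$ on a column outside it. Then $m$ draws meet $A$ with probability at most $m\epsilon$. Hence $M(\epsilon)\ge\frac1{2\epsilon}\ge2^{L-1}\ge L$.

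Now let $\epsilon\le\eta\le\frac12$, let $\mu$ attain $\tau(\eta)$, and fix $x_0$ in the support of $\mu$. Let $\PP$ draw from $\mu$ with probability $\epsilon/\eta$, and return $x_0$ otherwise. Every $\epsilon$-net for $\PP$ is an $\eta$-net for $\mu$. So with probability at least $\frac12$, a sample of size $M(\epsilon)$ from $\PP$ contains at least $\tau(\eta)-1$ draws other than $x_0$. The expected number of such draws is at most $M(\epsilon)\epsilon/\eta$. Therefore $\tau(\eta)\le1+2M(\epsilon)\epsilon/\eta$, and
\[
\Lambda(\epsilon)\le L+2M(\epsilon)\,\epsilon\sum_{i=1}^L2^i\le5M(\epsilon).
\]
The result follows from Theorem~\ref{thm:main}.
\end{proof}

The dependence on $\delta$ is strictly better than in the PAC model, where the two-column distribution above requires at least $\frac1{2\epsilon}\ln\frac1\delta$ examples. The next theorem shows that Theorem~\ref{thm:pac} needs the worst case over distributions. In particular, it could not have been proved by showing that counter-examples from $\PP$ are always as useful as examples from $\PP$.

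\begin{theorem}\label{thm:fixed}
For every fixed $\PP$, every consistent learner has expected learning time at most $12M(\PP,\epsilon)^2$. For every even $q\ge2$, there are a class, a distribution and a consistent learner with $M(\PP,\frac14)\le\lceil2q\ln(2q)\rceil$ and expected learning time at least $q^2/8$ for $\epsilon=\frac14$.
\end{theorem}

\begin{proof}
Let $m=M(\PP,\epsilon)$, and let $\nu$ be the smallest number such that the columns of the lowest $\nu$ arrivals form an $\epsilon$-net. These columns are independent draws from $\PP$, so $\Pr[\nu>im]\le2^{-i}$ for all integers $i\ge0$. Hence $\EE[\nu^2]\le6m^2$. Giving weight $2$ to each of the lowest $\nu$ arrivals is a certificate for $R=0$. The $i$-th lowest arrival has expected height $i$, and the heights are independent of the columns. So the expected cost is $\EE[\nu(\nu+1)]\le12m^2$, and Lemma~\ref{lem:count} gives the first claim.

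For the second claim, take columns $a_1,\dots,a_q$ of probability $\frac1{2q}$ each, and a set $Y$ of $q^2$ further columns of probability $\frac1{2q^2}$ each. The target is identically zero. The other hypotheses are the indicators of the sets $\{a_i\}\cup Y'$, where $Y'\subseteq Y$ and $|Y'|=q^2/2$. All of them are $\frac14$-bad. A sample that contains every $a_i$ is a net, and $m$ draws miss some $a_i$ with probability at most $qe^{-m/(2q)}$. This gives the bound on $M(\PP,\frac14)$.

Let the learner propose a consistent bad hypothesis whenever there is one. During the first $q^2/4$ rounds, more than half of $Y$ has not been returned. So the learner can run out of bad hypotheses in these rounds only after all of $a_1,\dots,a_q$ have been returned. Each round returns one of them with probability $2/(q+2)$, so the expected number returned in these rounds is at most $q/2$. By Markov's inequality, the learning time is at least $q^2/4$ with probability at least $\frac12$.
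\end{proof}

\section{Results for Specific Concept Classes}\label{sec:classes}

Theorem~\ref{thm:optimal} converts bounds on nets into learning times. We use the following published results about finite point sets, stated for small $\eta$.
\begin{itemize}
\item For a family of VC dimension $d$, a random sample of size $\OO(\frac d\eta\log\frac1\eta)$ is an $\eta$-net with probability at least $\frac12$ \citep{haussler1987,blumer1989}.
\item Halfspaces in $\mathbb R^2$ and $\mathbb R^3$ have $\eta$-nets of size $\OO(\frac1\eta)$ \citep{matousek1990,pyrga2008}.
\item Axis-parallel rectangles in the plane have $\eta$-nets of size $\OO(\frac1\eta\log\log\frac1\eta)$ \citep{aronov2010}, and some point sets require this size \citep{pach2013}.
\item For halfspaces in $\mathbb R^d$ with $d\ge4$, some point sets require size $\Omega(\frac d\eta\log\frac1\eta)$ \citep{kupavskii2016}.
\end{itemize}

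The geometric upper bounds extend to non-uniform distributions by replacing each point with a cluster of nearby copies. They also extend to error sets. If $D(h,h^*)$ has probability at least $\eta$, then either $h$ has conditional probability at least $\eta/2$ among the negative examples, or its complement has conditional probability at least $\eta/2$ among the positive ones. The complement of a halfspace is a halfspace, and the complement of a rectangle is a union of four halfplanes. So it suffices to combine one net for each label. For the lower bounds we take a target that contains none of the points.

Each of these classes can also pick out every single point from a suitable set of $\lfloor1/\epsilon\rfloor$ points. This gives $\tau(\epsilon)\ge\lfloor1/\epsilon\rfloor$ and, by the coupon collector bound, $M(\epsilon)=\Omega(\frac1\epsilon\log\frac1\epsilon)$. Table~\ref{tab:rates} follows.

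\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Concept class & Best teacher $\tau(\epsilon)$ & Random teacher $T(\epsilon)$ & PAC $M(\epsilon)$\\
\hline
Halfspaces in $\mathbb R^2$, $\mathbb R^3$ & $\frac1\epsilon$ & $\frac1\epsilon$ & $\frac1\epsilon\log\frac1\epsilon$\\
Axis-parallel rectangles & $\frac1\epsilon\log\log\frac1\epsilon$ & $\frac1\epsilon\log\log\frac1\epsilon$ & $\frac1\epsilon\log\frac1\epsilon$\\
Halfspaces in $\mathbb R^d$, $d\ge4$ & $\frac d\epsilon\log\frac1\epsilon$ & $\frac d\epsilon\log\frac1\epsilon$ & $\frac d\epsilon\log\frac1\epsilon$\\
\hline
\end{tabular}
\caption{Examples needed by the worst consistent learner, up to constant factors, in the worst case over finite point sets, distributions and targets.}
\label{tab:rates}
\end{table}

\section{Discussion}

These results explain when counter-examples help a learner that makes no effort to use them well. For classes whose nets grow at a regular polynomial rate, they improve on PAC learning exactly when the best nets are smaller than nets obtained by independent sampling. If there is no improvement, then no other choice of counter-examples would have given one. This happens even for lines in the plane, which were recently shown to require nets of size $\Omega(\frac1\epsilon\log\frac1\epsilon)$ \citep{hoshen2026}.

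The proof also shows where the improvement comes from. After a number of random examples proportional to the optimal net size, the surviving hypotheses make most of their mistakes in one small region. A PAC learner then waits for examples to fall in that region, while counter-examples go there automatically. An adversarial learner can visit the regions in any order, but Lemma~\ref{lem:dual} charges every order to the same certificate.

The optimality of the random teacher is a worst-case statement over learners and distributions. On one particular distribution a helpful teacher can be far better, for example when a single very unlikely column lies in every non-empty error set.

\section{Conclusion and Future Work}

We showed that the learning time of an arbitrary consistent learner under random counter-examples lies between the optimal $\epsilon$-net size and a constant times the sum of the optimal net sizes over dyadic scales. As a result, the random teacher achieves the optimal teaching rate whenever that rate grows at a regular polynomial rate. The guarantee extends to approximately consistent learners, and on every class it is within a constant factor of consistent PAC learning or better.

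When $\tau$ stays nearly constant over many scales, our two bounds can differ by a factor of order $\log\frac1\epsilon$, and we do not know a parameter that determines $T(\epsilon)$ up to a constant in this range. It is also open whether Theorem~\ref{thm:main} holds for a teacher who may first discard any half of the error set, by probability, and then draws at random from the rest.

\end{document}
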